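\documentclass[11pt]{article}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}}
\newcommand{\K}{\mathcal{K}}

\title{A flow-free algorithm for ratio problems in clustering and imaging:\\
Normalized cut and ratio regions by peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good segment of an image, or a good cluster of data, is weakly tied to
its surroundings and strongly tied within itself. Hochbaum proved that
the ratio of these two quantities, a variant of normalized cut, can be
minimized within the running time of one minimum $s,t$-cut on an
auxiliary graph. For an input with $n$ nodes and $m$ edges this time is
$O(m^2\log m)$. Her proof and its later simplifications depend on
parametric maximum flow. We give a self-contained proof of about one
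page that uses no flows, no auxiliary network and no search over a
parameter. A procedure of Nagamochi, which only deletes nodes of minimum
degree and merges pairs of nodes, yields a list of $2n-2$ segments. We
observe that the list contains an optimal segment whenever the
denominator is nondecreasing under inclusion. The running time is
$O(nm+n^2\log n)$. The same list solves the ratio regions problem, and
contains an optimal segment for every relative weighting of numerator
and denominator. Flows are used only in a supplement on prescribed
background seeds, a variant that includes minimum $s,t$-cut as a special
case.
\end{abstract}

\section{Introduction}

In the graph model of image segmentation the pixels are nodes, and the
weight of an edge measures how alike its endpoints are. A minimum cut
separates the image along a weak boundary, but pays no attention to what
the boundary encloses. Ratio criteria, such as those of Shi and Malik
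\cite{SM}, Cox, Rao and Zhong \cite{Cox} and Sharon et al.\ \cite{SGS},
divide the weight of the boundary by a measure of the enclosed segment.

The criterion of Sharon et al.\ divides by the total similarity inside
the segment. It was thought to be intractable until Hochbaum
\cite{Hoc08} gave a polynomial time algorithm for it. Following her
paper we call it the {\em normalized cut} problem. It differs from the
balanced, NP-hard problem of that name in \cite{SM}.

Hochbaum turns the ratio into a family of linear objectives and
represents each by an $s,t$-cut. She then appeals to parametric flow
algorithms \cite{GGT} to solve the whole family at the cost of one
member. Our proof starts from a more elementary property of the
denominator: it cannot decrease when the segment grows. A segment may
therefore be ignored if a larger one has a boundary that is no heavier.
Only linearly many segments survive this test, and a greedy procedure of
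Nagamochi \cite{Nag} finds them.

The whole proof is in Section~\ref{sec:proof}, which can be read
directly after the notation. Its only outside ingredient is a priority
queue.

\section{Notation}

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and $m$ edges.
Each edge $[i,j]$ has two nonnegative weights, $w_{ij}$ for the
numerator and $w'_{ij}$ for the denominator. The two may coincide. For
$S\subseteq V$ let $\bar S=V\setminus S$ and
\[
c(S)=\sum_{i\in S,\ j\in\bar S}w_{ij},
\qquad
I(S)=\sum_{[i,j]\in E:\ i,j\in S}w'_{ij}.
\]
These are the quantities $C_1(S,\bar S)$ and $C_2(S,S)$ of \cite{Hoc08}.
Note that $c(S)=c(\bar S)$. In another weighted graph $H$ the cut
capacity is written $c_H$, and the {\em degree} of a node $x$ is
$d_H(x)=c_H(\{x\})$.

A {\em segment} is a nonempty proper subset of $V$. A set function $g$
is {\em monotone} if $0\le g(S)\le g(S')$ whenever $S\subseteq S'$. A
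ratio with denominator zero has value $+\infty$. Running times count
arithmetic operations and comparisons.

\section{The ratio problems}

\subsection{The normalized cut problem}

The problem is
\[
\mbox{(NC)}\qquad \min_{\emptyset\ne S\subset V,\ S\ne V}\ \frac{c(S)}{I(S)}.
\]
The main theorem of \cite{Hoc08}, Theorem~5.3 there, states that (NC) is
solvable in the time $T(n',m')$ of a minimum $s,t$-cut on $n'=n+m$ nodes
and $m'=O(m)$ arcs. Here $T$ is the time of the push-relabel or
pseudoflow algorithm. This gives $O(m^2\log m)$ in general, and
$O(n^2\log n)$ on the bounded degree graphs of imaging. To rule out
trivial solutions, the proof in \cite{Hoc08} fixes one {\em seed} edge
inside the segment and one outside it. These are chosen by the user or
enumerated.

Several parts of that argument have since been simplified. When $w=w'$
the denominator can be traded for a sum of degrees, and a network on
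$n+2$ nodes suffices; see \cite{Hoc13}. The incremental parametric cut
procedure \cite{Hoc24} reaches the optimal ratio without generating all
the breakpoints. Beines et al.\ \cite{BK} give a simpler parametric cut
algorithm with a weaker time bound. Each of these routes still needs a
linearization, a network, a maximum flow algorithm, and an analysis
showing that the work of that algorithm can be shared among parameter
values.

\subsection{Ratio regions and related denominators}

The ratio regions problem \cite{Cox} divides $c(S)$ by $|S|$, or by
$\sum_{i\in S}v_i$ for node weights $v_i\ge0$. The problem called
normalized cut$'$ in \cite{Hoc08} divides it by the total similarity
between $S$ and all of $V$.

\subsection{Overview}

Table~\ref{tab:1} lists what is proved here. We may assume that $G$ has
no isolated node, since the complement of such a node solves (NC). Then
$n\le 2m$, so our bound is within that of \cite{Hoc08} for both general
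and bounded degree graphs. On dense graphs it is $O(n^3)$ in place of
$O(n^4\log n)$.

\begin{table}[htb]
\begin{center}\begin{footnotesize}
\begin{tabular}{|l|l|l|l|}\hline
{\bf Problem} & {\bf Time} & {\bf Method} & {\bf Section}\\ \hline\hline
Normalized cut, and all weightings & $O(nm+n^2\log n)$ & peeling & \ref{sec:proof}\\
Ratio regions, normalized cut$'$ & $O(nm+n^2\log n)$ & peeling & \ref{sec:other}\\
Normalized cut, object seeds & $O(nm+n^2\log n)$ & peeling & \ref{sec:seeds}\\
Normalized cut, seeds on both sides & $O(m^2\log m)$ & parametric cut & \ref{sec:seeds}\\ \hline
\end{tabular}
\end{footnotesize}
\caption{The problems and their running times.\label{tab:1}}
\end{center}
\end{table}

\section{The solution approach}

\subsection{Enlarging the segment}

If $S\subseteq S'$ and $c(S')\le c(S)$, then $S'$ is at least as good as
$S$ for every monotone denominator. In terms of complements, we want a
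short list of nonempty sets such that every possible background contains
a listed set of no greater cut capacity. This requirement does not
involve the denominator at all.

\subsection{Extreme sets}

A segment is {\em extreme} if each of its nonempty proper subsets has
strictly greater cut capacity. Extreme sets are the ones that any such
list must contain. They go back to the work of Watanabe and Nakamura
\cite{WN} on connectivity augmentation. Nagamochi \cite{Nag} showed how
to find them by minimum degree orderings, with a contraction scheme like
that of the minimum cut algorithms in \cite{NI,SW}. Iwata and Konno
\cite{IK} give a recent unified treatment of these orderings.

The procedure and the two lemmas below are Nagamochi's in substance, and
we prove them in full. What we add is the observation that they imply
Hochbaum's theorem. We know of no earlier application of them to these
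ratio problems. The closest idea is that of Goemans and Soto \cite{GS},
who use contractions to minimize a symmetric submodular function, such
as $c$, over a family closed under taking subsets.

\section{Solving the normalized cut problem}\label{sec:proof}

\subsection{Peeling a graph}

To {\em peel} a graph with at least two nodes, repeatedly delete a node
of minimum degree in the remaining graph until two nodes are left. Ties
are broken arbitrarily.

\begin{lem}\label{lem:peel}
Let $u,v$ be the nodes left by peeling a graph $H$ with nonnegative edge
weights. If a set of nodes $X$ contains exactly one of $u,v$, then
$d_H(x)\le c_H(X)$ for some $x\in X$.
\end{lem}
{\bf Proof:} We use induction on the number of nodes. If there are two,
then $X$ is a single node and equality holds. Otherwise let $a$ be the
first node deleted. The remaining deletions peel $H-a$ and leave $u,v$.

Suppose $a\notin X$. By induction $d_{H-a}(x)\le c_{H-a}(X)$ for some
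$x\in X$. Restoring $a$ adds to the left side the weight between $a$ and
$x$. It adds to the right side the weight between $a$ and all of $X$,
which is no less.

Suppose $a\in X$. The case just proved applies to the complement of $X$,
which has the same cut capacity, and gives a node $y$ with
$d_H(y)\le c_H(X)$. Since $d_H(a)\le d_H(y)$, we can take $x=a$. \qed

\subsection{Building the list}

The procedure maintains a partition of $V$ into {\em blocks}, initially
the single nodes. While there are at least two blocks, it performs the
following round, using the weights $w$.

\begin{quote}
Form a graph $H$ from $G$ by shrinking each block to one node, keeping
parallel edges and dropping loops. Peel $H$, and merge the two blocks
that are left. All other blocks stay as they were.
\end{quote}

There are $n-1$ rounds. Let $\K$ be the family of all blocks, other than
$V$, that ever occur. It has $2n-2$ members.

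\begin{lem}\label{lem:list}
Every segment $X$ contains a set $K\in\K$ with $c(K)\le c(X)$.
\end{lem}
{\bf Proof:} The set $X$ is a union of blocks at the start but not at
the end. Consider the round in which it ceases to be one. In that round
$X$ corresponds to a set of nodes of $H$, of cut capacity $c(X)$, that
contains exactly one of the two blocks being merged. By
Lemma~\ref{lem:peel}, some block $K\subseteq X$ has degree at most
$c(X)$ in $H$. That degree is $c(K)$. \qed

\subsection{Selecting the optimal segment}

\begin{thm}\label{thm:main}
For every monotone $g$, the $2n-2$ segments $\bar K$, $K\in\K$, include
a minimizer of $c(S)/g(S)$ over all segments. For every $\lambda\ge0$
they also include a minimizer of $c(S)-\lambda g(S)$ over all segments.
In particular, the normalized cut problem is solvable in time
$O(nm+n^2\log n)$.
\end{thm}
{\bf Proof:} Given a segment $S$, apply Lemma~\ref{lem:list} to
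$X=\bar S$. The resulting segment $\bar K$ contains $S$, and so
\begin{equation}\label{eq:dom}
c(\bar K)\le c(S)\qquad\mbox{and}\qquad g(\bar K)\ge g(S).
\end{equation}
Thus $\bar K$ is at least as good as $S$ in each of the objectives.

The function $I$ is monotone, so (NC) is solved by building $\K$ and
returning the best $\bar K$. A round takes $O(n+m)$ time to form $H$.
Peeling it takes at most $n$ deletions of a minimum and $m$ decreases of
a key, which is $O(m+n\log n)$ time with a Fibonacci heap \cite{FT}.
Each of the $2n-2$ pairs $c(\bar K),I(\bar K)$ is computed by one scan
of the graph. The total is $O(nm+n^2\log n)$. \qed

\medskip
\noindent{\bf Remark:} An ordinary binary heap gives $O(nm\log n)$,
which is already within the bound of \cite{Hoc08}. Optimal segments for
all $\lambda$ are read off the lower envelope of the $2n-2$ lines
$c(\bar K)-\lambda I(\bar K)$, in $O(n\log n)$ further time.

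\section{Ratio regions and other consequences}\label{sec:other}

The denominators of ratio regions and of normalized cut$'$ are monotone,
and can be evaluated in one scan of the graph. Theorem~\ref{thm:main}
therefore solves both problems with the same list and in the same time.
Node weights of mixed sign, which \cite{Hoc08} mentions as an extension
of ratio regions, do not give a monotone denominator and are not treated
here.

A deeper result, which is not needed above, improves the time further.
For polynomially bounded integer weights $w$, Cen, Li and Panigrahi
\cite[Theorem~1.4]{CLP} find the inclusion tree of all extreme sets by a
Monte Carlo algorithm in time $m\log^{O(1)}n$. The extreme sets can
replace $\K$ in Lemma~\ref{lem:list}: take a smallest set among the
nonempty subsets of $X$ that minimize $c$. To evaluate them, let each
edge place $w_{ij}$ at the leaves $i$ and $j$ and $-2w_{ij}$ at their
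lowest common ancestor. The sum over the subtree of $K$ is $c(K)$.
Placing $w'_{ij}$, $w'_{ij}$ and $-w'_{ij}$ instead gives
$I(V)-I(\bar K)$. For such weights (NC) is thus solvable, with high
probability, in nearly linear time.

\section{Remarks on prescribed seeds}\label{sec:seeds}

The proof above needs no seeds, but a user may wish to impose them. The
requirement that the segment contain a given set $A$ costs nothing. The
segment $\bar K$ in (\ref{eq:dom}) contains $S$, so we just discard the
listed segments that do not contain $A$. The same goes for any
requirement preserved by enlarging the segment, such as containing an
edge or having at least $k$ nodes.

Seeds on both sides change the problem. If $w'$ is $1$ on the object's
seed edge and $0$ elsewhere, the task is to find a minimum cut between
the two seeds. Any algorithm for this variant is therefore a minimum
$s,t$-cut algorithm. We include it so that the seeded form of Hochbaum's
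theorem, with its nested solutions, is also covered. The network is
hers, and we claim no new idea in this part. We only bypass the integer
programming formulation.

Like \cite{Hoc08}, we use here the following theorem of Gallo,
Grigoriadis and Tarjan \cite{GGT}. Suppose a network has $N$ nodes and
$M$ arcs, the capacities of arcs leaving the source are nondecreasing
linear functions of $\lambda\ge0$, and all other capacities are
constant. Then a nested sequence of source sets that includes a minimum
cut for every $\lambda$ can be found within the push-relabel bound
$O(NM\log(N^2/M))$.

Let $A$ and $B\ne\emptyset$ be disjoint sets of nodes, and call $S$
{\em admissible} if $A\subseteq S\subseteq\bar B$. Build a network on
$V\cup E\cup\{s,t\}$ as follows. Each edge $e=[i,j]$ gives arcs $(i,j)$
and $(j,i)$ of capacity $w_{ij}$, an arc $(s,e)$ of capacity
$\lambda w'_{ij}$, and infinite arcs $(e,i)$ and $(e,j)$. Further
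infinite arcs lead from $s$ to each node of $A$, and from each node of
$B$ to $t$.

\begin{thm}
In time $O(m^2\log m)$ one can find a nested sequence of admissible sets
that includes, for every $\lambda\ge0$, a minimizer of
$c(S)-\lambda I(S)$ over admissible sets. The sequence also includes a
minimizer of $c(S)/I(S)$ over admissible sets.
\end{thm}
{\bf Proof:} A cut is finite exactly when its source set meets $V$ in an
admissible set $S$, and meets $E$ only in edges with both ends in $S$.
For a given $S$ it is cheapest to include all those edges. The capacity
is then $c(S)-\lambda I(S)+\lambda I(V)$. The first claim now follows
from the quoted theorem, with $N,M=O(m)$.

Let $\rho$ be the optimal ratio, which we may assume finite. For each
$\lambda>\rho$ the minimum of $c(S)-\lambda I(S)$ is negative, so the
sequence has a member of ratio below $\lambda$. As the sequence has at
most $n$ distinct members, one of them has ratio $\rho$. Evaluating them
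all takes $O(nm)$ time. \qed

\medskip
If the background must contain some unspecified edge, one lets $B$ range
over the edges, as in the enumeration proposed in \cite{Hoc08}.

\section{A worked example}

Take the path on nodes $1,\ldots,6$ with successive weights
$4,3,9,2,15$, and let $w'=w$. The first round deletes $1,2,3,4$ in that
order and forms the block $\{5,6\}$. The next three rounds form
$\{3,4\}$, $\{1,2\}$ and $\{1,2,3,4\}$. The ratios of the listed
segments are:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccccccc}
K & 1&2&3&4&5&6&56&34&12&1234\\ \hline
c(\bar K)/I(\bar K) &
\frac{4}{29}&\frac{7}{26}&\frac{12}{21}&\frac{11}{22}&\frac{17}{16}&
\frac{15}{18}&\frac{2}{16}&\frac{5}{19}&\frac{3}{26}&\frac{2}{15}
\end{array}
\]
The optimal segment is $\{3,4,5,6\}$, of ratio $3/26$. Its boundary is
not the minimum cut. The objective $c-\lambda I$ is minimized by
$\{1,2,3,4\}$ for $\lambda\le\frac1{10}$, by $\{3,4,5,6\}$ for
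$\frac1{10}\le\lambda\le\frac13$, and by $\{2,\ldots,6\}$ for
$\lambda\ge\frac13$. The first two of these have disjoint complements,
so no single background seed would allow both. The list contains all
three.

\end{document}
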